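\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{parskip}
\newcommand{\ol}{\overline}
\newcommand{\es}{\emptyset}
\newcommand{\s}{\subseteq}

\title{Compression in a fixed variable order:\\ A square-root law for Boolean 2-CNFs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{quote}
{\bf Abstract. }{\sl Let $F$ be a 2-CNF with $w$ variables whose modelset is a union of $N$ subcubes (012-rows). Wild's algorithm A-I-I, like a binary decision diagram (BDD), compresses the modelset while scanning the variables in one fixed order. We show how far this approach can be improved. Under its formal rules, A-I-I may output $2^{w/3-1}$ rows for every Horn renaming and every shelling, although $w$ disjoint rows suffice. If the order is chosen freely, then for $w^2\le N\le 2^w$ the worst-case size of the best ordered BDD is $2^{\Theta(\sqrt{w\log N})}$. In the same range, the worst-case number of rows in the best order lies between $2^{\Omega(\sqrt{w\log N})}$ and $2^{O(\sqrt{w\log N\log w})}$. The upper bounds fail for 3-CNFs, and they fail if $N$ counts rows with $(a,c)$-wildcards.}
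\end{quote}

\section{Introduction}

Background on Boolean functions can be found in [CH], and on BDDs in [We]. All our BDDs are ordered, and all logarithms are to base 2. We write $Mod(F)\s\{0,1\}^w$ for the set of models of a formula $F$. A {\it 012-row} is a subcube of $\{0,1\}^w$, written with the don't-care symbol 2 at its free positions. The set of these positions in a row $C$ is $twos(C)$.

As a first example, take the variables $(x_1,x_2,z_1,z_2)$ and
$$F_1=(\ol{z}_1\vee x_1)\wedge(\ol{z}_2\vee x_2)\wedge(\ol{z}_1\vee\ol{z}_2).$$
Deciding the variables from left to right, and splitting only where necessary, yields five rows:
$$Mod(F_1)=(0,0,0,0)\uplus(0,1,0,2)\uplus(1,0,2,0)\uplus(1,1,0,2)\uplus(1,1,1,0).$$
Deciding $z_1,z_2$ first yields three:
$$Mod(F_1)=(2,2,0,0)\uplus(1,2,1,0)\uplus(2,1,0,1).$$

Wild's algorithm {\tt All-Independent-Ideals} (A-I-I) [W] produces the first list. It writes the modelset of any 2-CNF as $R$ disjoint 012-rows in time $O(Rw^3)$. This bound is useful when $R$ is small, but [W] gives no guarantee for $R$, and in its experiments A-I-I always outputs more rows than {\tt BooleanConvert}. So we ask: {\it if $Mod(F)$ is a union of $N$ rows, how many rows does a method with a fixed variable order need?} We ask the same about the number of nodes of a BDD, the other fixed-order method discussed in [W].

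For general Boolean functions, a small $N$ helps little: a function with a polynomial-size decision tree can need BDDs of size $2^{\Omega(w/\log w)}$ [We]. For 2-CNFs, Bova and Slivovsky [BS] proved a lower bound $2^{\Omega(w)}$, but their formulas have exponential $N$. Razgon [R] described the BDD size of a monotone 2-CNF by a width parameter of its graph. We know of no earlier work that determines the worst case in terms of $N$. The answers are collected in Table 1.

\begin{center}
\begin{tabular}{l|c|c}
 & lower bound & upper bound\\ \hline
rows of A-I-I, best shelling & $2^{\Omega(w)}$ & $2^w$\\ \hline
BDD nodes, best order & $2^{\Omega(\sqrt{w\log N})}$ & $2^{O(\sqrt{w\log N})}$\\ \hline
rows, best fixed order & $2^{\Omega(\sqrt{w\log N})}$ & $2^{O(\sqrt{w\log N\log w})}$\\
\end{tabular}
\end{center}

{\sl Table 1: The worst case over all 2-CNFs covered by $N$ rows, for $w^2\le N\le 2^w$}

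The upper bounds allow the $N$ given rows to overlap, and the lower bounds hold even if they are disjoint. For polynomial $N\ge w^2$, the worst-case BDD size is thus $2^{\Theta(\sqrt{w\log w})}$. In the last line of the table a factor $\sqrt{\log w}$ remains between the exponents, which we have not been able to remove.

Section 2 makes ``fixed order'' precise and shows that the shelling orders used by A-I-I can all be bad. Section 3 constructs a better order, and Section 4 constructs graphs for which no order does much better. Section 5 shows that the square root is special to 2-CNFs and to plain 012-rows. Section 6 compares our methods with earlier ones.

\section{Pinning down what a fixed order entails}

{\bf 2.1} Let $\pi$ be an ordering of the variables. A {\it prefix} of length $t$ is an assignment $a$ to the first $t$ variables. We write $Mod(F|a)$ for the set of assignments to the remaining variables that complete $a$ to a model. The {\it width} $wd(F,\pi)$ is the maximum, over $t$, of the number of distinct nonempty sets $Mod(F|a)$ with $a$ of length $t$. The nodes of a reduced BDD correspond to distinct subfunctions (see [We]), so for satisfiable $F$ the smallest BDD with order $\pi$ has between $wd(F,\pi)$ and $w\cdot wd(F,\pi)+2$ nodes.

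Call a partition of $Mod(F)$ into 012-rows {\it $\pi$-ordered} if, for any two of its rows, the first variable at which they differ carries 0 in one row and 1 in the other. For instance, the accepting paths of a BDD with order $\pi$ form such a partition. By a {\it fixed-order method} we mean one whose output is $\pi$-ordered for some $\pi$, which may depend on $F$.

{\bf Lemma 1:} {\it Consider a $\pi$-ordered partition of $Mod(F)$.
\begin{itemize}
\item[(a)] It has at least $wd(F,\pi)$ rows.
\item[(b)] If one of its rows is consistent with a prefix $a$ and carries 2 at the next variable, then $Mod(F|a0)=Mod(F|a1)$.
\end{itemize}}

{\it Proof.} Let the row $r$ be consistent with a prefix $a$ of length $t$. Another row is consistent with $a$ iff it has the same first $t$ entries as $r$. The set $Mod(F|a)$ is the union of the tails of these rows, so it is determined by $r$ and $t$. This gives (a). In case (b) all these rows carry 2 at position $t+1$, since otherwise one of them would first differ from $r$ at a 2. $\square$

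\vspace{3mm}
{\bf 2.2} We recall how A-I-I works. It first switches some variables with their negations so that $F$ becomes a Horn formula. After cycles are factored out, the clauses $\ol{u}\vee v$ define a poset with $v<u$, and the clauses $\ol{u}\vee\ol{v}$ define a graph. The variables are then listed in a {\it shelling}, i.e. a linear extension of the poset. Rules (R1) and (R2) of [W, 2.4] fill the first blank $k$ of a partial row with 0 and, if possible, with 1. Rule (R3) merges the two results into a 2 only if all elements above $k$ and all neighbors of $k$ are already 0, and all elements below $k$ are already 1.\footnote{We use these formal rules, starting from the blank row. The toy example in [W, 2.3.1] begins with a shortcut that writes two provisional 2's. Variants that write provisional 2's and overwrite them later are not covered by our lower bounds.}

Entries to the left of the first blank never change. This is clear for (R1). Rule (R2), applied at a blank $k'$, writes 1 at and below $k'$, obtaining an anticlique (independent set) $Y$ of ones. It then writes 0 at and above all neighbors of $Y$. It never flips a 0 or a 1, and it does not reach an earlier 2 at $k$ either. Indeed, $k$ is not below the blank $k'$, no neighbor of $k$ lies in $Y$, and the elements below $k$ belong to $Y$ and so are not neighbors of $Y$.

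Two final rows therefore agree up to the position at which their ancestors were split. Hence the output is $\pi$-ordered, where $\pi$ is the shelling. Undoing the switching preserves this property.

\vspace{3mm}
{\bf 2.3} In $F_1$ every shelling puts $x_i$ before $z_i$. We now amplify this effect and protect it against switching. For $m\ge2$ take variables $x_1,\ldots,x_m$ and $2m$ {\it selectors} $z_1,z_1',\ldots,z_m,z_m'$. Let $H_m$ be the acyclic Horn 2-CNF with the clauses
$$(1)\qquad \ol{z}_i\vee x_i,\qquad \ol{z_i'}\vee\ol{x}_i\quad(1\le i\le m),\qquad \ol{u}\vee\ol{v}\quad(u\ne v\hbox{ selectors}).$$
The models with all selectors 0 form one row, and so do the models with a given selector equal to 1.

{\bf Theorem 1:} {\it The formula $H_m$ has $w=3m$ variables, and $Mod(H_m)$ is a disjoint union of $2m+1$ rows. For every Horn renaming and every shelling, A-I-I with the rules (R1)--(R3) outputs at least $2^{m-1}$ rows.}

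{\it Proof.} No two variables are equal in all models, or opposite in all models. So no renaming has cycles to factor out. The zero vector satisfies the renamed formula, so the switched variables are the ones of some model of $H_m$. In particular at most one selector is switched.

Let $I$ be the set of indices $i$ for which neither $z_i$ nor $z_i'$ is switched, so $|I|\ge m-1$. Fix $i\in I$. If $x_i$ is not switched then $x_i<z_i$, and if it is switched then $x_i<z_i'$. In both cases the shelling lists $x_i$ before a selector $u_i\in\{z_i,z_i'\}$.

Return to the original variables. Let $y$ be one of the $2^m$ models with all selectors 0, let $r$ be the output row containing $y$, and let $a$ be the part of $y$ preceding $x_i$. After $x_i$, set $u_i=1$ and all other variables to 0. This completes exactly one of $a0$, $a1$ to a model. By Lemma 1(b), $r$ does not carry 2 at $x_i$. As this holds for all $i\in I$, each row contains at most two of the $2^m$ models. $\square$

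\section{Compressing with the largest cubes last}

We now give up shellings and keep the fixed order. Throughout this section $F$ is a satisfiable 2-CNF, and $Mod(F)$ is the union of $N$ rows, called the {\it cover}. These rows may overlap and are used only in the analysis. Variables that are constant on $Mod(F)$ affect neither widths nor numbers of rows, so we assume there are none.

\vspace{3mm}
{\bf 3.1} Two literals {\it clash} if no model makes both true. All clashes can be found in polynomial time by 2-SAT tests. A row {\it allows} a literal if some member of the row makes it true. We need three facts.

\begin{itemize}
\item[(C1)] If no two literals of a set clash, then some model makes all of them true.
\item[(C2)] If a row of the cover allows two literals of different variables, then they do not clash.
\item[(C3)] Let $\ell_1,y_1,\ldots,\ell_e,y_e$ be literals. Suppose that $\ell_i$ and $y_i$ clash and belong to different variables, and that literals with different indices never clash. Then $e\le\log N$.
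\end{itemize}

Fact (C1) is classical, and trivial for at most two literals. For a larger set, take by induction three models, each satisfying all but one of the literals, with three different exceptions. Their bitwise majority satisfies all the literals and all clauses of $F$. Fact (C2) is immediate.

For (C3), choose one literal from each pair $\ell_i,y_i$. By (C1), each of the $2^e$ choices extends to a model. A row containing two of these models would allow both $\ell_i$ and $y_i$ for some $i$, contrary to (C2). Hence $2^e\le N$.

\vspace{3mm}
{\bf 3.2} Let $\Gamma$ be the graph on the variables in which distinct $u,v$ are adjacent if some literal of $u$ clashes with some literal of $v$. Call the anticliques of $\Gamma$ {\it loose} sets. By (C2), $twos(C)$ is loose for each row $C$ of the cover.

Let $B_1$ be a largest loose set, let $B_2$ be a largest loose set among the remaining variables, and so on until all variables are used. The sizes of these {\it blocks} do not increase. For $i=0,\ldots,g-1$ we gather the blocks into nonempty {\it groups}
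$$G_i:=\bigcup\{B_j:\ 2^i\le j<2^{i+1}\},\qquad\hbox{and put}\qquad p_i:=|B_{2^i}|.$$
Here $g\le\log 2w$. The greedy choice gives
$$(2)\qquad |twos(C)\cap(G_i\cup G_{i+1}\cup\cdots)|\ \le\ p_i\ \le\ w/2^i$$
for each row $C$ of the cover. For $i\ge1$ the group $G_{i-1}$ consists of $2^{i-1}$ blocks of size at least $p_i$. Thus $2^ip_i\le2|G_{i-1}|$, and so
$$(3)\qquad \sum_i 2^ip_i\le 3w.$$
An order is {\it layered} if it lists $G_{g-1}$ first, then $G_{g-2}$, and so on, with $G_0$ last. The order within each group is arbitrary. For $F_1$ the graph $\Gamma$ is the path $x_1,z_1,z_2,x_2$. Choosing $B_1=\{x_1,x_2\}$ puts $z_1,z_2$ first, as in the shorter list of Section 1.

\vspace{3mm}
{\bf 3.3} The following {\it sweep} replaces (R1)--(R3) and works in any order $\pi$. Given a partial row, call a literal of a blank variable {\it alive} if it clashes with none of the literals fixed by the 0's and 1's of the row. Let $v$ be the first blank. An alive literal of $v$ is {\it sharp} if it clashes with an alive literal of a later variable.

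\begin{itemize}
\item[(S1)] If only one literal of $v$ is alive, write its value.
\item[(S2)] If both are alive and neither is sharp, write 2.
\item[(S3)] Otherwise split the row in two, writing 0 in one copy and 1 in the other.
\end{itemize}

By (C1) and induction, each prefix contained in a partial row extends to a model. Moreover, the literals of blank variables that clash with no literal of this prefix are exactly the alive ones, because a 2 is written only if neither value affects them. So $v$ always has an alive literal, no row is discarded, and no model is lost. The final rows form a $\pi$-ordered partition of $Mod(F)$. Once the clashes are known, a step costs $O(w)$, so $R$ final rows cost $O(Rw^2)$.

We will twice use the inequality
$$(4)\qquad \sum_{t\ge0}\frac{z^t}{(t!)^2}\ \le\ \Big(\sum_{t\ge0}\frac{z^{t/2}}{t!}\Big)^2\ =\ \exp(2\sqrt z)\qquad(z\ge0).$$

{\bf Theorem 2:} {\it Let $F$ be a satisfiable 2-CNF with $w$ variables whose modelset is a union of $N$ rows, not necessarily disjoint.
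\begin{itemize}
\item[(a)] Every layered order $\pi$ has $wd(F,\pi)\le N\cdot2^{2\sqrt{w\log N}}$.
\item[(b)] If the groups are ordered independently and uniformly at random, then the expected number of rows output by the sweep is at most $N\cdot2^{10\sqrt{w\log N\log2w}}$.
\item[(c)] The groups can be computed from $F$ alone, in time $2^{O(\sqrt{w\log N})}$ times a polynomial in the length of $F$.
\end{itemize}}

{\it Proof of (a).} Fix $t\ge1$, and let the $t$-th variable lie in $G_i$. We count the nonempty sets $Mod(F|a)$ with $a$ of length $t$ in two ways.

First, every extendable prefix is consistent with some row of the cover. By (2) there are at most $N\cdot2^{w/2^i}$ such prefixes.

Second, let $a$ be extendable, and call a literal of a later variable alive if it clashes with no literal of $a$. By (C1), $Mod(F|a)$ consists of those assignments to the later variables whose literals are alive and pairwise non-clashing. So it is determined by the set of alive literals.

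Let $S$ be the set of later variables in one block. Each of them has one or two alive literals. So there are two assignments to $S$ that use only alive literals and together use all of them. Since $S$ is loose, (C1) extends each of the two, together with $a$, to a model. Let $C$ and $C'$ be rows of the cover containing these models. Every alive literal on $S$ is allowed by $C$ or $C'$. Conversely, $C$ and $C'$ allow all literals of $a$, so by (C2) each literal on $S$ that they allow is alive. Hence the pair $(C,C')$ determines the alive literals on $S$, which leaves at most $N^2$ possibilities.

The later variables lie in fewer than $2^{i+1}$ blocks, so the second count is at most $N^{2^{i+2}}$. Finally, a minimum is at most a geometric mean:
$$\min\{\,w/2^i,\ 2^{i+2}\log N\,\}\le2\sqrt{w\log N}.$$

{\it Proof of (b).} Each final row $r$ meets some row $C$ of the cover. Let $X(r,C)$ be the set of sharp literals that were chosen, on the way to $r$, at splits on variables in $twos(C)$.

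We claim that $C$ and $X(r,C)$ determine $r$. Replay the sweep; choices arise only in (S3). At a split on $v\notin twos(C)$, the row $r$ agrees with $C$. At a split on $v\in twos(C)$, take the literal of $v$ that lies in $X(r,C)$, if there is one. If there is none, the chosen literal was not sharp. This identifies it, because at least one of the two literals is sharp.

Now fix $C$ and $i$. Consider sets $X$ of literals that belong to distinct variables in $twos(C)\cap G_i$. No two members of such a set clash. Call $\ell\in X$ {\it exposed in $X$} if some literal $y$, belonging to another variable in $G_0\cup\cdots\cup G_i$, clashes with $\ell$ but with no other member of $X$. This notion does not depend on the order within the groups.

At most $e_i:=2^{i+1}\log N$ members of $X$ are exposed. To see this, let $\ell_1,\ldots,\ell_e$ be exposed members whose witnesses $y_1,\ldots,y_e$ lie in one block. The witnesses are distinct. Also $y_b\ne\ol{y}_c$, since otherwise a model satisfying $\ell_b$ and $\ell_c$ could satisfy neither $y_c$ nor $\ol{y}_c$. So the witnesses belong to distinct variables of a loose set, and they do not clash. By (C3) we get $e\le\log N$. There are fewer than $2^{i+1}$ blocks to consider, which proves the bound.

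Call $X$ {\it admissible} if each $\ell\in X$ is exposed in the set consisting of $\ell$ and the members of $X$ before it. By the definition of sharpness, the part of $X(r,C)$ in $G_i$ is admissible. So, if $A(C,i)$ is the number of admissible sets, the number $R$ of final rows satisfies
$$R\le\sum_C\prod_i A(C,i).$$

Let $|X|=t$. At most $e_i^t$ of the $t!$ orderings of $X$ make it admissible: the last member must be exposed in $X$, the one before it must be exposed in what remains, and so on. By (2) there are at most $(2p_i)^t/t!$ sets $X$ of size $t$. Thus (4) gives
$$\mathbb{E}\,A(C,i)\le\sum_{t\ge0}\frac{(2p_ie_i)^t}{(t!)^2}\le\exp\big(4\sqrt{2^ip_i\log N}\big).$$
The number $A(C,i)$ depends only on the order within $G_i$, so for fixed $C$ these numbers are independent. By (3) and the Cauchy--Schwarz inequality, $\sum_i\sqrt{2^ip_i}\le\sqrt{3w\log2w}$. Therefore
$$\mathbb{E}\,R\le N\exp\big(4\sqrt{3w\log N\log2w}\big),$$
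and $4\sqrt3/\ln2<10$.

{\it Proof of (c).} By (C3), an induced matching of $\Gamma$ has at most $d:=2\log N$ vertices, and it is determined by them. For $t\le d$ we have $\binom wt\le(wd)^t/(t!)^2$. So by (4) there are at most $\exp(2\sqrt{wd})$ induced matchings, including the empty one. Alekseev [A] proved that the number of maximal anticliques of any graph is at most its number of induced matchings, again including the empty one. The maximal anticliques can be listed with polynomial delay [TIAS]. Applying both results to at most $w$ induced subgraphs of $\Gamma$ yields the blocks. $\square$

\section{Defeating all variable orders at once}

The anticliques of a graph $G$ are the models of the negative 2-CNF $F_G$ with one clause $\ol{u}\vee\ol{v}$ for each edge $uv$. A large width arises when many pairwise nonadjacent vertices are read before partners that tell them apart. To keep $N$ small, the partners must be almost all adjacent to one another. To defeat every order, each vertex must play both roles.

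\vspace{3mm}
{\bf 4.1} We need one standard ingredient. For every $m\ge1$ there is a 3-regular bipartite multigraph $E_m$, with $m$ vertices on each side, such that
$$(5)\qquad\hbox{at least $|S|/12$ edges leave each vertex set $S$ with $|S|\le m$.}$$
Indeed, by [MSS] there is such a multigraph with second eigenvalue $\lambda\le2\sqrt2$. At least $(3-\lambda)|S|/2$ edges then leave $S$ [HLW], and $(3-2\sqrt2)/2>1/12$.

Fix integers $s,k\ge1$ and put $m:=sk$. Let $D$ be the digraph with nodes $(c,i)\in\mathbb{Z}_4\times\{1,\ldots,s\}$ and all arcs $(c,i)\to(c+1,j)$. Each node has indegree and outdegree $s$. There are no opposite arcs, and the underlying graph is $K_{2s,2s}$.

For each arc $p\to q$ take a {\it cell} $W_{pq}$ of $k$ new vertices, and put
$$Out(p):=\bigcup_qW_{pq},\qquad In(q):=\bigcup_pW_{pq}.$$
These sets have size $m$, and there are $w=4s^2k=4sm$ vertices in all. For each node $q$, place a copy $E(q)$ of $E_m$ with sides $In(q)$ and $Out(q)$, in any way. Table 2 defines the graph $G=G(s,k)$. Its cases exclude each other because $D$ has neither loops nor opposite arcs.

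\begin{center}
\begin{tabular}{l|l}
position of two vertices & adjacent in $G$?\\ \hline
both in the same set $Out(p)$ & no\\ \hline
one in $In(q)$, the other in $Out(q)$ & iff they are joined in $E(q)$\\ \hline
any other position & yes\\
\end{tabular}
\end{center}

{\sl Table 2: The edges of $G(s,k)$}

\vspace{3mm}
{\bf 4.2} Suppose that an anticlique $X$ meets $Out(p)$ and $Out(q)$, where $p\ne q$. By Table 2 there is an arc between the two nodes, say $p\to q$, and $X\cap Out(p)\s W_{pq}$. As $K_{2s,2s}$ has no triangle, $X$ meets no third set $Out(\cdot)$. So the nonempty anticliques are precisely the following sets:

\begin{itemize}
\item[(T1)] the nonempty subsets of some $Out(q)$;
\item[(T2)] the sets $T\cup U$ with $\es\ne T\s W_{pq}$ and $\es\ne U\s Out(q)$, where no edge of $E(q)$ joins $T$ to $U$.
\end{itemize}

Number the vertices arbitrarily. Classify the sets (T1) by their least element, and the sets (T2) by $T$ together with the least element of $U$. Each class is a 012-row. Together with the empty anticlique, this partitions $Mod(F_G)$ into at most
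$$(6)\qquad 1+w+4s^2(2^k-1)m\ \le\ 1+ws2^k\ \le\ w^{3/2}\,2^k$$
rows. The last step uses $s\le\sqrt w/2$.

\vspace{3mm}
{\bf 4.3} We now show that $G$ has no good order.

{\bf Lemma 2:} {\it Let $A$ be any set of $w/2$ vertices of $G(s,k)$. There are a node $q$, a number $n\ge m/1248$, and vertices $x_1,\ldots,x_n\in Out(q)\cap A$ and $y_1,\ldots,y_n\in In(q)\setminus A$, such that $x_i$ is adjacent to $y_j$ iff $i=j$.}

{\it Proof.} Call a node $q$ {\it early} if at least $m$ of the $2m$ vertices of $E(q)$ lie in $A$, and {\it late} otherwise. Let $S_q$ be the minority in $E(q)$: the vertices outside $A$ if $q$ is early, and those in $A$ if $q$ is late. Thus $|S_q|\le m$. Put $\mu:=\sum_q|S_q|$.

Let $b\le2s$ be the number of nodes of the rarer kind, with $b_1$ and $b_2$ of them on the two sides of $K_{2s,2s}$. The number of arcs between an early and a late node is
$$2sb-2b_1b_2\ \ge\ 2sb-b^2/2\ \ge\ sb.$$
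Each vertex in the cell of such an arc $p\to q$ lies in $S_p$ or in $S_q$. Hence $\mu\ge ksb=mb$.

Next consider the $w/2$ vertices that match the rarer kind, namely $A$ if that kind is early, and the complement of $A$ otherwise. If such a vertex lies in $Out(p)$, then either $p$ is of the rarer kind or the vertex lies in $S_p$. Hence $w/2\le mb+\mu\le2\mu$, so $\mu\ge w/4$.

By (5), the multigraphs $E(q)$ together have at least $\mu/12\ge w/48$ edges between $A$ and its complement. Direct the edges of each $E(q)$ from $In(q)$ to $Out(q)$. Every vertex then has indegree and outdegree 3, so exactly half of the crossing edges enter $A$. There are $4s$ nodes, so some $E(q)$ has at least $w/(96\cdot4s)=m/96$ edges from $In(q)\setminus A$ to $Out(q)\cap A$.

Among these edges, choose an induced matching of $E(q)$ greedily. Since $E(q)$ is 3-regular, each choice rules out at most 13 edges, itself included. We obtain at least $m/(96\cdot13)=m/1248$ edges $x_iy_i$. By Table 2, $G$ and $E(q)$ have the same adjacencies between $In(q)$ and $Out(q)$. $\square$

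{\bf Theorem 3:} {\it Let $w\ge4$ and $w^2\le N\le2^w$. There is a negative 2-CNF with $w$ variables whose modelset is a disjoint union of at most $N$ rows, and such that, for every order $\pi$, each BDD with order $\pi$ has at least
$$2^{\sqrt{w\log N}/15000}$$
nodes and each $\pi$-ordered partition has at least that many rows.}

{\it Proof.} First let $G=G(s,k)$ with arbitrary $s,k$, and let $\pi$ be any order. Apply Lemma 2 to the first half $A$ of $\pi$. For $S\s\{x_1,\ldots,x_n\}$, let $a_S$ be the assignment to $A$ whose ones are $S$. It is extendable because $S\s Out(q)$ is an anticlique. Moreover, $S\cup\{y_j\}$ is an anticlique iff $x_j\notin S$. So the $2^n$ sets $Mod(F_G|a_S)$ are nonempty and distinct, and
$$(7)\qquad wd(F_G,\pi)\ge2^{sk/1248}.$$

Now put $k:=\lfloor(\log N)/4\rfloor$ and $s:=\lfloor\sqrt{w/4k}\rfloor$. The hypotheses give $1\le k\le w/4$, so $s\ge1$ and $4s^2k\le w$. Add isolated vertices to $G(s,k)$ until there are $w$ vertices. They merely add 2's to the rows in 4.2, and (7) persists when they are set to 0. By (6) the number of rows is at most $w^{3/2}2^k\le N^{3/4}N^{1/4}=N$.

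Since $k\ge(\log N)/8$ and $s\ge\sqrt{w/4k}/2$, we have
$$sk\ge\sqrt{wk}/4\ge\sqrt{w\log N}/12.$$
The claim follows from (7), from 2.1, and from Lemma 1(a). $\square$

In the range of Theorem 3 we have $w\le N\le2^{\sqrt{w\log N}}$. So the factors $N$ in Theorem 2, and the factor $w$ between width and BDD size, are absorbed in the exponents. This proves the last two lines of Table 1. The first line follows from Theorem 1, after adding at most two free variables.

\section{Going beyond 2-clauses and don't-care symbols}

The same graphs show that neither hypothesis of Theorem 2 can be relaxed in the natural way.

\vspace{3mm}
{\bf 5.1} Take $s=1$, so that $w=4k$. Add to $F_G$ the clause $\ol{y}\vee\ol{y'}\vee\ol{x}$ for each arc $p\to q$, all distinct $y,y'\in W_{pq}$, and all $x\in Out(q)$. The nonempty models are now the sets (T1) and the sets (T2) with $|T|=1$. The classification in 4.2 therefore gives at most $1+w+wk\le w^2$ rows. The proof of (7) used only the models $S$ and $S\cup\{y_j\}$ with $x_j\notin S$, and these survive. So every order still has width at least $2^{k/1248}$.

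\vspace{3mm}
{\bf 5.2} In [W, 6.1.2] the wildcard $(a,c,\ldots,c)$ stands for $(1,0,\ldots,0)\uplus(0,2,\ldots,2)$, i.e. for the anticliques of a star with center $a$. A {\it 012ac-row} may contain several such wildcards on disjoint sets of positions. Hence the anticliques of an induced star forest form a single 012ac-row.

Take $s=7$, so that $w=196k$ and $m=7k$. A vertex on one side of $E_m$ shares a neighbor with at most six other vertices. By the Hajnal--Szemer\'edi theorem [HS], a graph of maximum degree at most 6 has a proper coloring with 7 colors whose class sizes differ by at most one. So we can place each $E(q)$ in such a way that no two vertices of a cell $W_{pq}$ have a common neighbor in $E(q)$. Then $W_{pq}\cup Out(q)$ induces a star forest in $G$. By 4.2, every anticlique lies in one of these 196 sets.

To get disjoint rows, classify the sets (T2) by the least element of $T$ and the least element of $U$. In each class these two vertices are 1, certain others are 0, and the rest range over the anticliques of an induced star forest. Together with the rows for (T1) and for $\es$, this gives at most $1+w+wm\le w^2$ disjoint 012ac-rows. Since (7) holds for every placement of the $E(q)$, we have proved the following.

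{\bf Theorem 4:} {\it For infinitely many $w$ there are
\begin{itemize}
\item[(a)] a CNF with clauses of length at most three whose modelset is a disjoint union of at most $w^2$ 012-rows, and
\item[(b)] a negative 2-CNF whose modelset is a union of 196 012ac-rows, and a disjoint union of at most $w^2$ of them,
\end{itemize}
each with $w$ variables, such that in every order $\pi$ both formulas need $2^{\Omega(w)}$ BDD nodes and $2^{\Omega(w)}$ rows in any $\pi$-ordered partition into 012-rows.}

So the compression gained by $(a,c)$-wildcards cannot in general be recovered by reordering the variables.

\section{The surrounding literature in brief}

{\bf 6.1} The use of expanders for BDD lower bounds on monotone 2-CNFs is due to Bova and Slivovsky [BS]. The step from Lemma 2 to (7) is the one in Razgon's theorem [R, Thm. 2], which places the optimal BDD size between $2^{lu(G)}$ and $w^{O(lu(G))}$ for a width parameter $lu$ defined by induced matchings. What is new in Section 4 is the arrangement of the expanders along $D$, which keeps the width large while $N$ stays small. For random sparse 2-CNFs, thresholds for the BDD size are established in [CLL].

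\vspace{3mm}
{\bf 6.2} Repeatedly removing a maximum anticlique is a classical coloring heuristic [J]. In Section 3 we use its color classes in reverse order. The count in Theorem 2(b) follows the familiar first-moment bound for increasing subsequences of a random permutation. Bounds of a similar subexponential shape occur for randomized pivoting in linear programming [MSW]. Minimizing the number of paths of a BDD, rather than the number of nodes, is studied in [FD].

\vspace{3mm}
{\bf 6.3} Our lower bounds do not apply to methods that choose the next variable separately in each branch, such as the Pivotal Decomposition of [W, 7.1]. By a result of Ehrenfeucht and Haussler [EH] (see also [JRSW]), a function of $w$ variables with a DNF and a CNF of total size $M$ has a decision tree of size $2^{O(\log^2M\log w)}$. For 2-CNFs with polynomial $N$ this is quasi-polynomial. Theorem 3 shows that no choice of a single order comes close to it.

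\vspace{3mm}
{\bf 6.4} The factor $\sqrt{\log w}$ in Theorem 2(b) arises only from summing over the $g$ groups. Whether it is needed for $\pi$-ordered partitions remains open.

\section{References}

\begin{enumerate}
\item[\bf A] V.E. Alekseev, An upper bound for the number of maximal independent sets in a graph, Discrete Math. Appl. 17 (2007) 355-359.
\item[\bf BS] S. Bova, F. Slivovsky, On compiling structured CNFs to OBDDs, arXiv:1411.5494.
\item[\bf CH] Y. Crama, P.L. Hammer, Boolean Functions, Cambridge University Press 2011.
\item[\bf CLL] A. de Colnet, A. Laarman, J.H. Lee, The compilability thresholds of 2-CNF to OBDD, arXiv:2603.15463.
\item[\bf EH] A. Ehrenfeucht, D. Haussler, Learning decision trees from random examples, Information and Computation 82 (1989) 231-246.
\item[\bf FD] G. Fey, R. Drechsler, Minimizing the number of paths in BDDs: theory and algorithm, IEEE Trans. Computer-Aided Design 25 (2006) 4-11.
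\item[\bf HLW] S. Hoory, N. Linial, A. Wigderson, Expander graphs and their applications, Bull. Amer. Math. Soc. 43 (2006) 439-561.
\item[\bf HS] A. Hajnal, E. Szemer\'edi, Proof of a conjecture of P. Erd\H{o}s, in: Combinatorial Theory and its Applications II, North-Holland 1970, 601-623.
\item[\bf J] D.S. Johnson, Worst case behavior of graph coloring algorithms, Proc. 5th Southeastern Conf. on Combinatorics, Graph Theory and Computing (1974) 513-527.
\item[\bf JRSW] S. Jukna, A. Razborov, P. Savick\'y, I. Wegener, On P versus NP$\,\cap\,$co-NP for decision trees and read-once branching programs, Computational Complexity 8 (1999) 357-370.
\item[\bf MSS] A. Marcus, D. Spielman, N. Srivastava, Interlacing families IV: Bipartite Ramanujan graphs of all sizes, SIAM J. Computing 47 (2018) 2488-2509.
\item[\bf MSW] J. Matou\v{s}ek, M. Sharir, E. Welzl, A subexponential bound for linear programming, Algorithmica 16 (1996) 498-516.
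\item[\bf R] I. Razgon, Classification of OBDD size for monotone 2-CNFs, arXiv:2103.09115.
\item[\bf TIAS] S. Tsukiyama, M. Ide, H. Ariyoshi, I. Shirakawa, A new algorithm for generating all the maximal independent sets, SIAM J. Computing 6 (1977) 505-517.
\item[\bf W] M. Wild, Compression with wildcards: All models of a Boolean 2-CNF, arXiv:1208.2559.
\item[\bf We] I. Wegener, Branching Programs and Binary Decision Diagrams, SIAM 2000.
\end{enumerate}

\end{document}
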